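\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Regularizing Nonlinear Differential-Algebraic Equations by Constant-Coefficient Transformations:\\ A Classification of Analytic Devices with Independent Parameters}
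\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural preprocessing of a differential-algebraic equation (DAE) breaks down when the system Jacobian is singular. An attractive remedy is to combine the equations, the variables, and their derivatives with constant coefficients, since this needs no symbolic elimination and is valid at every point. Oki and Song (2024) gave such a method for nonlinear DAEs, based on symbolic matrices with rank-one coefficients, but it does not always succeed.

In this study, we determine exactly which component libraries guarantee that such a transformation exists. We consider networks in which real-analytic multiport devices are joined by arbitrary linear time-invariant dynamics. Each instance of a device has its own input offset and parameters, treated as independent symbols. We prove that all networks with a nonzero small-signal determinant can be regularized by constant-coefficient unimodular transformations if and only if this holds for those with one or two instances of a single device. It is also equivalent that each device satisfies two finite-dimensional conditions, which are decidable for polynomial devices with rational coefficients. Under these conditions, given the affine hulls of the device Jacobians, a regularization is found in polynomially many arithmetic operations.

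Within this model, we list all two-ports that violate the conditions. We also show that every nonaffine holonomic constraint violates them, and that isotropic cubic springs in $\R^d$ satisfy them exactly when $d\le3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{differential-algebraic equation} (DAE) for $x:\R\to\R^n$ is a system
\[
 f(x,\dot x,\ddot x,\dotsc,t)=0
\]
of $n$ equations that need not be solvable for the highest derivatives. Before integrating it, simulation software computes consistent initial values and reduces the index by \emph{structural methods}~\cite{mattsson93,pantelides88,pryce01}. These methods see only which derivatives occur in which equations. They are valid when a functional matrix, the \emph{system Jacobian}, is nonsingular. Cancellations can make this matrix identically singular even for a well-posed model. The DAE must then be \emph{regularized}, that is, rewritten as an equivalent DAE whose system Jacobian is nonsingular.

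The general regularization methods of~\cite{oki23,tan17} eliminate functional matrices, and their output is in general only locally equivalent to the input. Iwata--Oki--Takamatsu~\cite{iwata19} and Oki--Song~\cite{okisong} avoid both drawbacks by using transformations with constant coefficients. Each step needs a \emph{vanishing pair}, a pair of constant row and column transformations that exposes a large zero block in the system Jacobian. Oki and Song look for one in a \emph{1CM-matrix} $A_0+\sum_j\alpha_jA_j$ that approximates the system Jacobian, where the $\alpha_j$ are symbols and $A_j$ has rank one for $j\ge1$. They observe that this approximation is exact for scalar nonlinearities whose derivatives are algebraically independent.

For devices with several inputs and outputs, two things can go wrong. First, the symbols may hide an algebraic relation among the functions they replace. Second, a singular linear symbolic matrix may have no vanishing pair, as in the classical example~\cite{lovasz89}
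\begin{equation}\label{eq:skew}
 K(\alpha_1,\alpha_2)=\begin{pmatrix}0&\alpha_1&\alpha_2\\-\alpha_1&0&1\\-\alpha_2&-1&0\end{pmatrix}.
\end{equation}
Oki and Song close by asking for a provable conversion to linear symbolic matrices, and for certificates that do not rely on rank-one decompositions.

Large models are assembled from libraries of devices, and the author of a library does not know how the devices will be connected. We therefore ask for which libraries constant-coefficient regularization is possible under \emph{every} interconnection.

In this paper, we answer this question for real-analytic devices joined by linear time-invariant dynamics. In the spirit of mixed matrix theory~\cite{murotatext}, each instance of a device has its own input offset and parameters, which are independent symbols. No independence is assumed among the entries of the Jacobian of one device. We call a network \emph{regular} if its small-signal determinant is not identically zero. Theorem~\ref{thm:main} states that the following are equivalent.
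\begin{itemize}
 \item Every regular network can be regularized by constant-coefficient transformations.
 \item This holds for the regular networks with one or two instances of a single device.
 \item Every device is \emph{cancellation-free} and \emph{faithful}.
\end{itemize}
Cancellation-freeness is a condition on the traces of triangular restrictions of the Jacobian of the device. Faithfulness is an inequality between two polynomials built from its minors. They correspond to the second and the first failure above. In particular, whenever the second failure occurs, the matrix~\eqref{eq:skew} itself is the system Jacobian of some network over the library.

A library can thus be certified one device at a time, and certified libraries can be merged freely. For such a library, once the affine hull of each device Jacobian is known, combinatorial relaxation regularizes every regular network in polynomially many arithmetic operations. The resulting system Jacobian is singular only where the degree of the small-signal determinant drops (Theorem~\ref{thm:algorithm}). For any other library, some regular network defeats all constant-coefficient unimodular transformations, however they are computed.

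The difficulty is that regularization differentiates some ports more often than others, and the system Jacobian keeps only the terms of highest order. A device therefore appears through its limits, and these can be worse than the device itself. Example~\ref{ex:dual} gives a device for which every singular constant interconnection has a vanishing pair, but some regular network cannot be regularized.

\paragraph{Related Work.}
Vanishing pairs exist for singular matrices with rank-one coefficients, by Lov\'asz~\cite{lovasz89} and, with a constant term, by Ivanyos--Karpinski--Saxena~\cite{ivanyos10}. Ivanyos et al.~\cite{ivanyos15} find them without knowing a rank-one basis. In general, the existence of a vanishing pair is governed by the noncommutative rank~\cite{fortin04}, which is computable in polynomial time~\cite{hamada21,ivanyos18}. For the use of matroids in linear multiport networks, see~\cite{murotatext,recski89}.

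Apart from~\cite{okisong}, the closest work is that of Hirai~\cite{hirai19}. He showed that Murota's combinatorial relaxation~\cite{murota95}, run with vanishing pairs, computes the degree of the Dieudonn\'e determinant in noncommuting symbols; see also~\cite{oki23b}. This equals the ordinary degree for rank-one coefficients. For arbitrary coefficients, the largest degree of a minor is at least half of its noncommutative counterpart~\cite{hirai26}. Our algorithm is a version of this relaxation. What is new here is the necessary and sufficient condition for its success on networks of nonlinear devices. Yang--Wu--Reid~\cite{yang22} take a different route, and regularize polynomial DAEs on each component of the constraints by using witness points.

\paragraph{Organization.}
Section~\ref{sec:networks} introduces networks and their system Jacobians, and Section~\ref{sec:regularization} introduces the transformations. Section~\ref{sec:classification} states and proves the classification. Section~\ref{sec:applications} applies it to circuits and mechanical systems, and Section~\ref{sec:conclusion} gives concluding remarks.

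\paragraph{Notations.}
Let $[n]=\{1,\dotsc,n\}$ and $D=\mathrm{d}/\mathrm{d}t$. For $p\in\mathbb{Z}^n$, write $s^p=\diag(s^{p_1},\dotsc,s^{p_n})$ and $|p|=\sum_ip_i$. A polynomial matrix is \emph{unimodular} if its determinant is a nonzero constant. A matrix $F(s)$ of rational functions is \emph{proper} if all entries have degree at most zero. Its \emph{limit} $[F]_0$ is then its value at $s=\infty$. We set $\deg 0=-\infty$. The \emph{term-rank} of a matrix is the largest number of nonzero entries in distinct rows and columns. A matrix of functions or symbols is \emph{singular} if its determinant vanishes identically.

\section{Structural Methods for Networks}\label{sec:networks}

\subsection{Devices and Networks}

A \emph{device} with $b\ge1$ inputs and $a\ge1$ outputs is a real-analytic map $h:\R^b\times\Omega\to\R^a$, written $h(u;\kappa)$. The parameter domain $\Omega$ is a nonempty connected open subset of a Euclidean space, possibly of dimension zero. A \emph{library} is any set of devices.

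Put $\theta=(u,\kappa)$ and $H(\theta)=\partial h/\partial u$. Let $\cH$ be the set of all values of $H$, and let $\hat\cH$ be its affine hull. Fix $H_*\in\hat\cH$ and a basis $C_1,\dotsc,C_m$ of $\hat\cH-H_*$. Then
\begin{equation}\label{eq:pattern}
 H(\theta)=H_*+L(\phi(\theta)),\qquad L(\alpha)=\alpha_1C_1+\dotsb+\alpha_mC_m,
\end{equation}
where $\phi_1,\dotsc,\phi_m$ are analytic and $1,\phi_1,\dotsc,\phi_m$ are linearly independent. We call $L$ the \emph{pattern} of the device.

\begin{definition}
A \emph{network} over a library is a DAE of size $n$ of the form
\begin{equation}\label{eq:network}
 f\coloneqq A(D)x+\sum_{i=1}^rP_i(D)\,h_i\bigl(Q_i(D)x+c_i;\kappa_i\bigr)-g(t)=0.
\end{equation}
Here $A,P_i,Q_i$ are real polynomial matrices, $g$ is smooth, and the \emph{instances} $h_1,\dotsc,h_r$ are devices from the library, with repetition allowed. The offsets $c_i$ and the parameters $\kappa_i$ are constant in time and are treated as independent symbols.
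\end{definition}

With one-input, one-output devices, this includes the form studied in~\cite[Appendix~A]{okisong}, when each nonlinear term there is analytic and is given an offset.

Let $P=(P_1\ \cdots\ P_r)$, and let $Q$ be the stack of the $Q_i$. For a network, $H$, $H_*$, and $L$ denote the block-diagonal matrices formed from those of the instances, with disjoint variables $\theta_i$ and disjoint symbols. Then~\eqref{eq:pattern} still holds, and $1,\phi_1,\dotsc,\phi_m$ are still linearly independent. The \emph{small-signal matrix} and its linear symbolic approximation are
\[
 M(s,\theta)=A(s)+P(s)H(\theta)Q(s),\qquad
 \hat M(s,\alpha)=A(s)+P(s)\bigl(H_*+L(\alpha)\bigr)Q(s).
\]
The network is \emph{regular} if $\det M\not\equiv0$. Degrees are taken in $s$, so $\deg\det M$ is the maximum of $\deg\det M(s,\theta)$ over all values of $\theta$. Since $M(s,\theta)=\hat M(s,\phi(\theta))$, we have $\deg\det M\le\deg\det\hat M$.

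\subsection{System Jacobians}

Let $\cR$ be the ring of analytic functions of the $c_i$, the $\kappa_i$, and finitely many $x_j^{(l)}$. Let $\vartheta=(Q_i(D)x+c_i,\kappa_i)_{i\in[r]}$ be the \emph{operating point}. As the offsets are free, $\vartheta$ takes every possible value of $\theta$. The linearization of~\eqref{eq:network} is the operator matrix
\[
 \cM\coloneqq\Bigl(\sum_l\frac{\partial f_i}{\partial x_j^{(l)}}D^l\Bigr)_{ij}=A(D)+P(D)\,H(\vartheta)\,Q(D),
\]
where products obey $D\psi=\psi D+\dot\psi$ for $\psi\in\cR$. It differs from $M$ by terms that contain time derivatives of $H(\vartheta)$.

We work in the ring $\cR((D^{-1}))$ of formal pseudodifferential operators. There $D^l\psi=\psi D^l+(\text{terms of lower order})$ for all $l\in\mathbb{Z}$. Operators of order at most zero are called proper. They form a subring, on which taking the coefficient of $D^0$ is a ring homomorphism to $\cR$. We again call it the limit and write $[\,\cdot\,]_0$. The field $\R(s)$ embeds in $\cR((D^{-1}))$ by $s\mapsto D$.

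Let $\sigma_{ij}$ be the order of $\cM_{ij}$, and let $\hat\delta_f$ be the maximum of $\sum_i\sigma_{i\pi(i)}$ over all permutations $\pi$. The DAE is \emph{structurally singular} if $\hat\delta_f=-\infty$. A pair $(p,q)\in\mathbb{Z}^n\times\mathbb{Z}^n$ is \emph{feasible} if $q_j-p_i\ge\sigma_{ij}$ for all $i,j$, that is, if $D^p\cM D^{-q}$ is proper. In this case $\hat\delta_f\le|q|-|p|$, and we put
\[
 J_f^{p,q}=[D^p\cM D^{-q}]_0=\Bigl(\frac{\partial f_i}{\partial x_j^{(q_j-p_i)}}\Bigr)_{ij}.
\]
The pair is \emph{optimal} if $\hat\delta_f=|q|-|p|$, and $J_f^{p,q}$ is then the \emph{system Jacobian}~\cite{pryce01}. We allow negative entries in $p$ and $q$, because a common shift changes nothing.

Two standard facts hold for any square matrix over $\cR((D^{-1}))$ in place of $\cM$.
\begin{enumerate}[label=(J\arabic*)]
 \item A feasible pair is optimal if and only if $J^{p,q}$ has term-rank $n$.
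 \item All optimal pairs give the same $\det J^{p,q}$.
\end{enumerate}
Indeed, a permutation selects only nonzero entries of $J^{p,q}$ exactly when its weight is $|q|-|p|$, and the selected entries are then leading coefficients of the operators.

\section{Regularization by Constant-Coefficient Transformations}\label{sec:regularization}

Let $U,V\in\R[s]^{n\times n}$ be unimodular. We substitute $x=V(D)z$ in~\eqref{eq:network} and multiply the equations by $U(D)$. The result $f^{U,V}$ is the network with the same instances and with matrices $UAV$, $UP$, and $QV$. The map $z\mapsto V(D)z$ is a bijection between the smooth solutions of the two DAEs. The substitution also identifies their rings $\cR$, and the linearization of $f^{U,V}$ is $U(D)\cM V(D)$.

\begin{definition}
A network $f$ is \emph{regularizable} if $f^{U,V}$ has a nonsingular system Jacobian for some unimodular $U,V\in\R[s]^{n\times n}$.
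\end{definition}

Thus $U$ and $V$ may not depend on the state, the time, or the parameters. Any number of modification steps of~\cite{okisong} compose to one such transformation.

A \emph{vanishing pair}~\cite{okisong} of an $n\times n$ matrix $J$ of functions or symbols is a pair of nonsingular real matrices $(U_0,V_0)$ such that $U_0JV_0$ has term-rank less than $n$. By K\H{o}nig's theorem, one exists if and only if there are subspaces $\cX,\cY\subseteq\R^n$ with
\begin{equation}\label{eq:block}
 y^\top Jx\equiv0\quad(x\in\cX,\ y\in\cY),\qquad \dim\cX+\dim\cY>n.
\end{equation}

\begin{theorem}[\cite{hamada21,ivanyos18}]\label{thm:ncrank}
Given $J=J_0+\sum_{j=1}^m\alpha_jJ_j$ with $J_j\in\R^{n\times n}$, one can find subspaces satisfying~\eqref{eq:block}, or decide that none exist, deterministically in a number of arithmetic operations polynomial in $n$ and $m$.
\end{theorem}

The next lemma shows that a lack of vanishing pairs cannot be overcome by a better choice of $U$ and $V$. It is an operator version of the optimality criterion in~\cite{hirai19}.

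\begin{lemma}\label{lem:stuck}
Suppose that $(p,q)$ is feasible and that $J=J_f^{p,q}$ is singular and has no vanishing pair. Then $f$ is not regularizable.
\end{lemma}

\begin{proof}
Put $\mathcal{J}=D^p\cM D^{-q}$. Suppose that $f^{U,V}$ has a nonsingular system Jacobian for $(p',q')$. Then $R\mathcal{J}S$ is proper with a nonsingular limit, where $R=D^{p'}U(D)D^{-p}$ and $S=D^qV(D)D^{-q'}$.

The matrices $R$ and $S$ have constant coefficients. Their Smith--McMillan forms at infinity~\cite[Section~5.1.2]{murotatext} give $R=R_1D^\lambda R_2$ and $S=S_2D^{-\mu}S_1$. Here $\lambda,\mu\in\mathbb{Z}^n$, and the $R_i$ and $S_i$ are proper matrices over $\R(D)$ with proper inverses.

Consider $\mathcal{N}=R_2\mathcal{J}S_2$. Its limit $[R_2]_0J[S_2]_0$ is singular, and it has term-rank $n$ because $J$ has no vanishing pair. On the other hand, $D^\lambda\mathcal{N}D^{-\mu}=R_1^{-1}(R\mathcal{J}S)S_1^{-1}$ is proper with a nonsingular limit. By (J1), both $(0,0)$ and $(\lambda,\mu)$ are optimal for $\mathcal{N}$. This contradicts (J2).
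\end{proof}

\section{Classification of Devices}\label{sec:classification}

\subsection{Overview}

The first condition concerns only the pattern. A \emph{restriction} of a matrix $L$ of linear forms is a matrix $YLX$, where $Y$ and $X$ are real matrices of any compatible sizes.

\begin{definition}
A matrix $L$ of linear forms is \emph{cancellation-free} if every square upper-triangular restriction with zero trace has zero diagonal. A device is cancellation-free if its pattern is.
\end{definition}

The second condition compares $\cH$ with $\hat\cH$. For $Z\in\R^{a\times b}$, define a form of degree $b$ in $W=(W_1\ W_2)\in\R^{b\times(b+a)}$ by
\[
 d_Z(W)=\det(W_1+W_2Z).
\]
Choose finitely many $Z_j\in\cH$ such that the $d_{Z_j}$ span all $d_Z$ with $Z\in\cH$, and put $\Delta=\sum_jd_{Z_j}^2$. Define $\hat\Delta$ from $\hat\cH$ in the same way.

\begin{definition}
A device is \emph{faithful} if there is a constant $C$ with $\hat\Delta(W)\le C\Delta(W)$ for all real $W$. It is \emph{admissible} if it is cancellation-free and faithful.
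\end{definition}

Other choices of the $Z_j$ change $\Delta$ and $\hat\Delta$ only by bounded factors, so they do not affect the definition. Our main results are as follows.

\begin{theorem}\label{thm:main}
For any library of devices, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item Every regular network over the library is regularizable.
 \item Every regular network with one or two instances of a single device of the library is regularizable.
 \item Every device of the library is admissible.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:algorithm}
Let $f$ be a network of admissible devices, and suppose that $\hat M$ is given, with $m$ symbols and degree at most $k$. Algorithm~\ref{alg:relax} computes unimodular $U$ and $V$ in a number of arithmetic operations polynomial in $n$, $m$, and $k$, such that $f'=f^{U,V}$ has the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
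 \item If $f$ is regular, then $\hat\delta_{f'}=\deg\det M$. Up to a nonzero constant factor, the determinant of the system Jacobian of $f'$ is the leading coefficient of $\det M$, evaluated at $\theta=\vartheta$.
 \item If $f$ is not regular, then $f'$ is structurally singular.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:decidable}
Admissibility is decidable for polynomial devices with rational coefficients.
\end{proposition}

\begin{proof}
In a triangular restriction, we may delete the rows and columns whose diagonal entry is zero. What remains is nonsingular, so it suffices to test restrictions of size at most $\min(a,b)$. The hull $\hat\cH$ and the two spans of forms $d_Z$ are computed by evaluating polynomials on a sufficiently large integer grid. Any bases of these spans can be used to form $\Delta$ and $\hat\Delta$. Both conditions are then first-order sentences over the reals with rational coefficients, and these are decidable by Tarski's theorem.
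\end{proof}

The proof of the two theorems has four steps.
\begin{enumerate}[label={\textbf{Step~\arabic*.}},leftmargin=*]
 \item Cancellation-freeness passes to all limits of the pattern and yields vanishing pairs.
 \item Faithfulness means that $\hat M$ loses no information on the degree.
 \item Under both conditions, combinatorial relaxation on $\hat M$ regularizes the DAE.
 \item If either condition fails, Lemma~\ref{lem:stuck} applies to a network with at most two instances.
\end{enumerate}

\subsection{Step 1: Limits of Cancellation-Free Matrices}

A block-diagonal matrix of cancellation-free blocks $L_i$ with disjoint symbols is cancellation-free. Indeed, its restrictions have the form $\sum_iY_iL_iX_i$, and such a sum is triangular with zero trace only if each summand is. Hence the matrix $L$ of a network of cancellation-free devices is cancellation-free.

Let $Y(s)=\sum_jY_js^j$ and $X(s)=\sum_iX_is^i$ be real Laurent polynomial matrices. We call the product $YLX$ \emph{termwise proper} if $Y_jLX_i=O$ whenever $i+j>0$. In this case the operator
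$Y(D)L(\phi(\vartheta))X(D)=\sum_{i,j}D^j\bigl(Y_jL(\phi(\vartheta))X_i\bigr)D^i$
is proper, and
\begin{equation}\label{eq:termwise}
 \bigl[Y(D)L(\phi(\vartheta))X(D)\bigr]_0=\bar L(\phi(\vartheta)),\qquad
 \bar L\coloneqq[YLX]_0=\sum_iY_{-i}LX_i.
\end{equation}
So the time derivatives of the device Jacobians do not reach the limit.

The next statement is an analogue of Gauss's lemma on contents, and of Armendariz's lemma on zero products of polynomials~\cite{armendariz74}.

\begin{lemma}\label{lem:gauss}
Let $L$ be cancellation-free. For Laurent polynomial vectors $y=\sum_jy_js^j$ and $x=\sum_ix_is^i$,
\[
 \deg\bigl(y^\top Lx\bigr)=\max\{i+j\mid y_j^\top Lx_i\ne0\}.
\]
In particular, every proper product $Y(s)LX(s)$ is termwise proper.
\end{lemma}

\begin{proof}
Let $e$ be the maximum, which we may assume to be finite. Consider the restriction $(y_{e-i}^\top Lx_{i'})_{i,i'}$, where $i$ and $i'$ run over the exponents of $x$ in decreasing order. Its entries with $i'>i$ vanish, so it is upper-triangular. Its diagonal is not zero, and hence its trace is not zero. This trace is the coefficient of $s^e$ in $y^\top Lx$.
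\end{proof}

\begin{lemma}\label{lem:double}
A matrix $L$ fails to be cancellation-free if and only if some proper product $Y(s)LX(s)$ has limit $\ell I_2$ for a linear form $\ell\ne0$. The product can then be chosen termwise proper.
\end{lemma}

\begin{proof}
Let $T=(y_i^\top Lx_j)_{ij}$ be upper-triangular with zero trace, and let $\ell=T_{ee}\ne0$. Take $Y$ with the rows $s^ey_e^\top$ and $-\sum_{i\ne e}s^iy_i^\top$. Take $X$ with the columns $s^{-e}x_e$ and $\sum_{j\ne e}s^{-j}x_j$. The terms of $YLX$ are $\pm s^{i-j}T_{ij}$ with $i\le j$. Thus $YLX$ is termwise proper, and its limit is $\diag(\ell,-\sum_{i\ne e}T_{ii})=\ell I_2$.

Conversely, let $L$ be cancellation-free and $[YLX]_0=\ell I_2$. Denote the rows of $Y$ by $y^\top,v^\top$ and the columns of $X$ by $x,u$. The three expressions $y^\top Lu$, $v^\top Lx$, and $(y-v)^\top L(x+u)$ have negative degree. By Lemma~\ref{lem:gauss}, their coefficients satisfy
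\[
 y_{-i}^\top Lu_i=v_{-i}^\top Lx_i=0,\qquad y_{-i}^\top Lx_i=v_{-i}^\top Lu_i
\]
for every $i$. The restriction with rows $y_{-i}^\top,-v_{-i}^\top$ and columns $x_i,u_i$ is therefore diagonal with zero trace, so it vanishes. Hence $\ell=\sum_iy_{-i}^\top Lx_i=0$.
\end{proof}

\begin{lemma}\label{lem:closed}
If $L$ is cancellation-free and $Y(s)LX(s)$ is proper, then $\bar L=[YLX]_0$ is cancellation-free.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:double} gives $[Y'\bar LX']_0=\ell I_2$ with $\ell\ne0$. The matrix $Y(s^N)LX(s^N)-\bar L$ has degree at most $-N$. For large $N$, the product $Y'(s)Y(s^N)\,L\,X(s^N)X'(s)$ is thus proper with limit $\ell I_2$. This contradicts Lemma~\ref{lem:double}.
\end{proof}

We next produce vanishing pairs. The subspace $\cX$ below is the one given by the second Wong sequence~\cite{fortin04,ivanyos15}. The trace condition takes the place of the rank-one assumption of~\cite{ivanyos10,ivanyos15}.

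\begin{lemma}\label{lem:pair}
Let $J_0$ be a real square matrix and let $L$ be cancellation-free. If $J_0+L(\alpha)$ is singular, then it has a vanishing pair.
\end{lemma}

\begin{proof}
Let $\mathcal{B}=\{L(\beta)\mid\beta\in\R^m\}$, and let $E\in J_0+\mathcal{B}$ have maximum rank. After constant row and column transformations, we may assume $E=\diag(I,O)$. Note that $\ker E\ne0$. Fix $x,y\in\ker E$, and define the \emph{words} of length $l\ge1$ by
\[
 w(B_l,\dotsc,B_1)=y^\top B_lEB_{l-1}E\dotsm EB_1x\qquad(B_i\in\mathcal{B}).
\]
For $B\in\mathcal{B}$ and small $\tau$, the Schur complement of the upper left block of $E+\tau B$ vanishes, by the maximality of the rank. Expanding it in $\tau$ gives $w(B,\dotsc,B)=0$ for every length.

We claim that all words vanish. We use induction on $l$, and assume that all words of length less than $l$ vanish. For $j=l,l-1,\dotsc,0$, we show that
\begin{equation}\label{eq:words}
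 w(B_l,\dotsc,B_{j+1},B,\dotsc,B)=0\qquad\text{for all }B,B_{j+1},\dotsc,B_l\in\mathcal{B}.
\end{equation}
The case $j=l$ was proved above. Assume~\eqref{eq:words} for some $j\ge1$. For $i\in[j]$, put
\[
 x_i=(EB)^{i-1}x,\qquad y_i^\top=y^\top(B_lE)\dotsm(B_{j+1}E)(BE)^{j-i},
\]
and consider the restriction $T(\beta)=(y_i^\top L(\beta)x_{i'})_{i,i'}$. Its $(i,i')$ entry is a word of length $l-i+i'$, so $T$ is upper-triangular. Its trace is the derivative of the left side of~\eqref{eq:words} with respect to $B$ in the direction $L(\beta)$, and is therefore zero. Since $L$ is cancellation-free, $T_{jj}=0$. This is~\eqref{eq:words} for $j-1$, and the claim follows.

Let $\cX$ be spanned by all $(EB_l)\dotsm(EB_1)x$ with $l\ge0$, $B_i\in\mathcal{B}$, and $x\in\ker E$. By the claim, $B\cX\subseteq(\ker E)^\perp=\im E$ for all $B\in\mathcal{B}$. Hence $B\cX=EB\cX\subseteq\cX\cap\im E\subseteq E\cX$. So every matrix in $E+\mathcal{B}$ maps $\cX$ into $E\cX$. Moreover $\dim E\cX<\dim\cX$, because $\cX\supseteq\ker E$. Thus $\cX$ and $\cY=(E\cX)^\perp$ satisfy~\eqref{eq:block}.
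\end{proof}

\subsection{Step 2: Exactness of the Linear Symbolic Approximation}

The forms $d_Z$ describe every way of embedding one device. Namely, for real matrices $A,P,Q$ there is a real $W$ with
\begin{equation}\label{eq:reduce}
 \det(A+PZQ)=d_Z(W)\qquad\text{for all }Z\in\R^{a\times b}.
\end{equation}
To see this, write the left side as $\det\begin{psmallmatrix}A&PZ\\-Q&I\end{psmallmatrix}$. Row operations independent of $Z$ clear the last $b$ rows of the first block column. The determinant becomes a constant times $\det(W_1+W_2Z)$, and the constant can be absorbed into a row of $W$.

The passage between inequalities and arcs in the next proof is familiar from the theory of integral closure of ideals~\cite{lejeune08}.

\begin{lemma}\label{lem:faithful}
\begin{enumerate}[label=\textup{(\arabic*)}]
 \item Every network of faithful devices satisfies $\deg\det M=\deg\det\hat M$.
 \item If a device is not faithful, then some regular network with one instance of it satisfies $\deg\det M<\deg\det\hat M$.
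\end{enumerate}
\end{lemma}

\begin{proof}
(1) First suppose that there is one instance. For each real $s$, let $W(s)$ be given by~\eqref{eq:reduce} for $A(s),P(s),Q(s)$. Then the polynomials $\det(A+PZ_jQ)$ span all $\det(A+PZQ)$ with $Z\in\cH$. The sum of their squares is $\Delta(W(s))$, which is thus a polynomial of degree $2\deg\det M$. Likewise $\hat\Delta(W(s))$ has degree $2\deg\det\hat M$. Letting $s\to\infty$ in $\hat\Delta\le C\Delta$ proves the assertion.

In general, let $M_i$ be obtained from $M$ by replacing the Jacobians of the first $i$ instances with their linear symbolic approximations. Choose real values of all variables at which $\deg\det M_i$ is attained. Keep these values for every instance except the $i$th, and absorb those instances into $A$. The case of one instance gives $\deg\det M_{i-1}\ge\deg\det M_i$. Since $M_0=M$ and $M_r=\hat M$, we are done.

(2) We first find a polynomial matrix $W(s)$ with
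\begin{equation}\label{eq:gap}
 \deg\Delta(W(s))<\deg\hat\Delta(W(s)).
\end{equation}
If $\Delta(W)=0<\hat\Delta(W)$ for some real $W$, this constant matrix works. Otherwise, since both forms have degree $2b$, the semialgebraic set
\[
 \Sigma=\{(W,\tau)\mid\|W\|=1,\ 0<\Delta(W)=\tau\hat\Delta(W)\}
\]
has a point with $\tau=0$ in its closure. The curve selection lemma~\cite[Proposition~8.1.13]{bochnak98} gives an analytic arc $(\tilde W(\varepsilon),\tau(\varepsilon))$ that passes through this point at $\varepsilon=0$ and lies in $\Sigma$ for small $\varepsilon>0$. Along the arc, $\Delta$ has finite order of vanishing, and this order exceeds that of $\hat\Delta$. Both orders are unchanged if we replace $\tilde W$ by its Taylor polynomial of a sufficiently large degree $e$. Then $W(s)=s^e\tilde W(1/s)$ satisfies~\eqref{eq:gap}.

The network with $n=b$, $A=W_1$, $P=W_2$, and $Q=I$ now has $\deg\det M<\deg\det\hat M$. To make it regular, let $k$ bound the degree of $W$, take $N>nk$, and replace $(A,P)$ with $(s^NA+I,\,s^NP)$. The new small-signal matrix $s^NM+I$ equals $I$ at $s=0$. Its determinant is $s^{Nn}\det M$ plus terms of degree at most $(n-1)(N+k)<Nn$. The same holds for $\hat M$, so the strict inequality persists.
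\end{proof}

\subsection{Step 3: Regularizing Networks of Admissible Devices}

\begin{algorithm}[tb]
\caption{Combinatorial relaxation on $\hat M$}\label{alg:relax}
\begin{algorithmic}[1]
\Require $\hat M(s,\alpha)$ of size $n$ and degree at most $k$
\State $U\gets I$, $V\gets I$, $p\gets(0,\dotsc,0)$, $q\gets(k,\dotsc,k)$
\While{$|q|-|p|\ge0$}
 \State $\hat J\gets[s^pU\hat MVs^{-q}]_0$
 \State \textbf{if} $\hat J$ has no vanishing pair \textbf{then return} $(U,V,p,q)$\label{line:return}
 \State Find $U_0,V_0,S,T$ as in~\eqref{eq:pairchoice}
 \State $U\gets s^{-p}U_0s^pU$, \ $V\gets Vs^{-q}V_0s^q$
 \State Increase $p_i$ by one for $i\in S$, and $q_j$ by one for $j\notin T$
\EndWhile
\State \Return $(U,V,p,q)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:relax} uses nonsingular real matrices $U_0,V_0$ and sets $S,T\subseteq[n]$ such that
\begin{equation}\label{eq:pairchoice}
\begin{gathered}
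 (U_0\hat JV_0)_{ij}=0\quad(i\in S,\ j\in T),\qquad |S|+|T|>n,\\
 (U_0)_{ij}=0\ \text{ if }p_i>p_j,\qquad (V_0)_{ij}=0\ \text{ if }q_i>q_j.
\end{gathered}
\end{equation}
They are obtained from the subspaces in Theorem~\ref{thm:ncrank}. Sort the row indices so that $p$ is nondecreasing. Take a basis of $\cY$ whose vectors have distinct first nonzero positions, and let $S$ be the set of these positions. Place each basis vector in the row given by its position, and take the other rows from the identity matrix. This gives $U_0$. The same construction with $q$, columns, and last nonzero positions gives $V_0$ and $T$ from $\cX$.

\begin{lemma}\label{lem:relax}
For a network of cancellation-free devices, Algorithm~\ref{alg:relax} takes polynomially many arithmetic operations. In its output, $U$ and $V$ are unimodular, $(p,q)$ is feasible for $f'=f^{U,V}$, and
\[
 J_{f'}^{p,q}=\hat J(\phi(\vartheta)),\qquad\text{where }\hat J=[s^pU\hat MVs^{-q}]_0.
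\]
If $\det\hat M\not\equiv0$, then $\hat J$ is nonsingular and $|q|-|p|=\deg\det\hat M$. Otherwise $|q|-|p|<0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:pairchoice}, the matrices $s^{-p}U_0s^p$ and $s^{-q}V_0s^q$ are unimodular, and hence so are $U$ and $V$. The matrix $F=s^pU\hat MVs^{-q}$ is initially proper. An iteration replaces $F$ with $U_0FV_0$, multiplies the rows in $S$ by $s$, and divides the columns outside $T$ by $s$. Only the entries in $S\times T$ increase in degree, and they had negative degree. Thus $F$ stays proper, and $\deg\det\hat M\le|q|-|p|$ throughout.

Each iteration decreases $|q|-|p|$ by $|S|+|T|-n\ge1$, so there are at most $kn+1$ iterations. After $\nu$ iterations, $s^pU$ has degree at most $\nu$ and $Vs^{-q}$ has degree at most $-k$. Since $p_i\ge0$ and $q_j\le k+\nu$, both $U$ and $V$ have degree at most $\nu$. With Theorem~\ref{thm:ncrank}, this bounds the number of operations.

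Setting $\alpha=0$ shows that the part of $F$ without symbols is proper. Hence $(s^pUP)L(QVs^{-q})$ is proper too. It is termwise proper by Lemma~\ref{lem:gauss}, so~\eqref{eq:termwise} gives the feasibility of $(p,q)$ and the formula for $J_{f'}^{p,q}$. Its limit is cancellation-free by Lemma~\ref{lem:closed}.

If the algorithm stops at Line~\ref{line:return}, then $\hat J$ is nonsingular by Lemma~\ref{lem:pair}, and so $\deg\det\hat M=|q|-|p|\ge0$. If it leaves the loop, then $\deg\det\hat M\le|q|-|p|<0$, and so $\det\hat M\equiv0$.
\end{proof}

For the output of the algorithm, taking determinants in $s^pUMVs^{-q}$ gives
\begin{equation}\label{eq:leading}
 \det\hat J(\phi(\theta))=\det(UV)\cdot\bigl(\text{the coefficient of }s^{|q|-|p|}\text{ in }\det M(s,\theta)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
By Lemma~\ref{lem:faithful}, $\deg\det M=\deg\det\hat M$. If $f$ is regular, Lemma~\ref{lem:relax} gives $|q|-|p|=\deg\det M$. By~\eqref{eq:leading}, $\det J_{f'}^{p,q}$ is as stated, and in particular it is not identically zero. So $(p,q)$ is optimal by (J1). If $f$ is not regular, then $\hat\delta_{f'}\le|q|-|p|<0$. As every finite $\sigma_{ij}$ is nonnegative, $\hat\delta_{f'}=-\infty$.
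\end{proof}

\subsection{Step 4: Constructing Networks That Cannot Be Regularized}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:algorithm} shows that (c) implies (a), and (a) trivially implies (b). It remains to show that an inadmissible device violates (b).

Suppose first that the device is not cancellation-free. Lemma~\ref{lem:double} gives a termwise proper product $YLX$ with limit $\ell I_2$, where $\ell\ne0$. Write the matrix~\eqref{eq:skew} as $K_0+\alpha_1F_1G_1+\alpha_2F_2G_2$ with $F_i\in\R^{3\times2}$ and $G_i\in\R^{2\times3}$. Take $N\ge1$ so large that $s^NY$ and $s^NX$ are polynomial and vanish at $s=0$. Consider the network of size three with two instances and
\[
 P_i=s^NF_iY,\qquad Q_i=s^NXG_i,\qquad A=I+s^{2N}K_0-\sum_{i=1}^2P_iH_*Q_i.
\]
It is regular because $M(0,\theta)=I$. Let all $p_i=-N$ and all $q_j=N$. By~\eqref{eq:termwise}, this pair is feasible, and
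\[
 J_f^{p,q}=K(\ell_1,\ell_2),\qquad \ell_i=\ell(\phi(\vartheta_i)).
\]
This matrix is skew-symmetric of odd size, and thus singular. The functions $1,\ell_1,\ell_2$ are linearly independent. Hence $y^\top J_f^{p,q}x\equiv0$ means that every skew-symmetric form vanishes on $(y,x)$, so that $x$ and $y$ are linearly dependent. Two nonzero subspaces $\cX$ and $\cY$ with this property are both lines. Therefore~\eqref{eq:block} cannot hold, and $f$ is not regularizable by Lemma~\ref{lem:stuck}.

Suppose next that the device is cancellation-free but not faithful. Run Algorithm~\ref{alg:relax} on the regular network $f$ of Lemma~\ref{lem:faithful}(2). By Lemma~\ref{lem:relax}, $\hat J$ is nonsingular and $|q|-|p|=\deg\det\hat M>\deg\det M$. By~\eqref{eq:leading}, $J_{f'}^{p,q}=\hat J(\phi(\vartheta))$ is singular. Since $1,\phi_1,\dotsc,\phi_m$ are linearly independent, a vanishing pair of this matrix would also be one of $\hat J$, which is impossible. By Lemma~\ref{lem:stuck}, $f'$ is not regularizable, and hence neither is $f$.
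\end{proof}

\begin{remark}
Two instances are needed in (b). The device $h(u;\kappa)=\kappa u$ with $u\in\R^2$ and $\kappa\in\R$ is not cancellation-free. With one instance, however, the DAE has constant coefficients, and every $\hat J$ in Algorithm~\ref{alg:relax} is a matrix pencil. A singular pencil has a vanishing pair by the Kronecker canonical form, so the algorithm regularizes every such regular network.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Simple Tests}

\begin{proposition}\label{prop:tests}
A device is cancellation-free if $\hat\cH-H_*$ is spanned by matrices of rank one. It is faithful in each of the following cases.
\begin{enumerate}[label=\textup{(\arabic*)}]
 \item It has only one input or only one output.
 \item The set $\cH$ has an interior point relative to $\hat\cH$.
 \item For every $W$ of rank $b$, there is $Z\in\cH$ with $d_Z(W)\ne0$.
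\end{enumerate}
\end{proposition}

\begin{proof}
A triangular matrix of rank at most one has at most one nonzero diagonal entry, so its diagonal vanishes if its trace does. Applying this to the restriction of each rank-one generator proves the first assertion.

In case (1), the map $Z\mapsto d_Z$ is affine. In case (2), it is polynomial and $\cH$ is Zariski dense in $\hat\cH$. In both cases $\cH$ and $\hat\cH$ give the same span of forms, and we may take $\hat\Delta=\Delta$. In case (3), $\hat\Delta/\Delta$ is bounded on the compact set of matrices with orthonormal rows. Every $W$ is a square matrix $G$ times such a matrix, and $G$ multiplies both forms by $(\det G)^2$.
\end{proof}

In particular, every device with one output is admissible, whatever its number of inputs.

\subsection{Two-Ports}

A \emph{two-port} is a device with $a=b=2$, such as a static model of a three-terminal circuit element. Here the classification takes an explicit form.

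\begin{theorem}\label{thm:twoport}
A two-port is inadmissible if and only if there are real $2\times2$ matrices $Z_0,Y,X$, with $Y$ and $X$ nonsingular, such that $G=Y(H-Z_0)X$ satisfies one of the following.
\begin{enumerate}[label=\textup{(\arabic*)}]
 \item $G=\begin{psmallmatrix}\psi&*\\0&\psi\end{psmallmatrix}$ for a nonconstant function $\psi$.
 \item $G=\begin{psmallmatrix}\psi&*\\0&1/\psi\end{psmallmatrix}$ for a nonconstant function $\psi$.
 \item $\det G\equiv0$, and $G$ has no nonzero constant left or right null vector.
\end{enumerate}
\end{theorem}

\begin{proof}
A triangular restriction with zero trace and no zero diagonal entry must have size two. Negating one of its rows shows that cancellation-freeness fails exactly in case (1).

We also regard $G$ as an affine function on $\hat\cH$. In case (2), consider
\[
 \det\Bigl(G+\begin{pmatrix}0&1/\varepsilon\\\varepsilon&0\end{pmatrix}\Bigr)=G_{11}G_{22}-1-\varepsilon G_{12}.
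\]
As $\varepsilon\to0$, this tends to zero at every point of $\cH$. It does not do so at every point of $\hat\cH$, because $1,\psi,1/\psi$ are linearly independent. In case (3), $\det G$ vanishes on $\cH$ but not on $\hat\cH$, because an affine space of singular $2\times2$ matrices has a common left or right null vector. By~\eqref{eq:reduce}, the device is not faithful in either case.

Conversely, let the device be cancellation-free but not faithful. The last paragraph of the proof of Theorem~\ref{thm:main} gives a nonsingular matrix $\hat J=J_0+\sum_iY_{-i}LX_i$ such that $\hat J(\phi)$ is singular and $Y_jLX_i=O$ for $i+j>0$. Note that $\det\hat J$ is not affine in $\alpha$. Choosing a nonzero entry from each nonzero summand gives a triangular restriction with no zero diagonal entry. So there are at most two such summands.

If there is only one, then $\det\hat J=\det(W_1+W_2Z)$ with $Z=H_*+L(\alpha)$, by~\eqref{eq:reduce}. As this is not affine, $W_2$ is nonsingular. Put $Z_0=-W_2^{-1}W_1$. Then (3) holds, since a constant null vector would persist on $\hat\cH$.

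If there are two, with indices $i<i'$, use the chosen rows and columns as bases, with those for $i'$ first. Then $L$ is upper-triangular, and $L_{11}$ and $L_{22}$ are nonzero. The relation $Y_{-i}LX_{i'}=O$ forces the columns of $X_{i'}$ to be multiples of the first basis column, and the rows of $Y_{-i}$ to be multiples of the second basis row. Thus $\hat J=J_0+L_{11}J_1+L_{22}J_2$ with $J_1$ and $J_2$ of rank one. So $\det\hat J$ is a nonzero multiple of $(L_{11}-\gamma_1)(L_{22}-\gamma_2)-\gamma$ for some reals $\gamma_1,\gamma_2,\gamma$. Both $L_{11}(\phi)$ and $L_{22}(\phi)$ are nonconstant analytic functions, which forces $\gamma\ne0$. Shifting and scaling gives (2).
\end{proof}

For example, the ideal transformer $h=(\kappa u_2,-\kappa u_1)$ with a symbolic ratio is of type (1). The Ebers--Moll transistor with fixed constants has the form $h=v_1(e^{u_1}-1)+v_2(e^{u_2}-1)$ with $v_i\in\R^2$, and is admissible by Proposition~\ref{prop:tests}.

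The next example shows that constant interconnections do not determine admissibility.

\begin{example}\label{ex:dual}
Let $L=\begin{psmallmatrix}\alpha_1&\alpha_2\\0&\alpha_1\end{psmallmatrix}$. The device $h(u;\kappa)=L(\kappa)u$ is inadmissible. Nevertheless, every singular matrix $A+\sum_iP_iL_iQ_i$, with constant $A,P_i,Q_i$ and independent copies $L_i$ of $L$, has a vanishing pair.

Indeed, write $d_Z(W)=w_0+\sum_{i,j}w_{ij}Z_{ij}+w_*\det Z$. The Pl\"ucker relation reads $w_0w_*=w_{11}w_{22}-w_{12}w_{21}$. If $d_{L(\alpha)}(W)\equiv0$, then $w_0=w_*=w_{12}=0$ and $w_{11}=-w_{22}$, whence $w_{11}=w_{22}=0$. So $d_Z(W)=0$ for all upper-triangular $Z$. By~\eqref{eq:reduce}, we can replace the $L_i$ one at a time with upper-triangular matrices in three independent symbols, and the sum stays singular. Lemma~\ref{lem:pair} gives a vanishing pair of the new matrix, which is also one of the original matrix.
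\end{example}

\subsection{Mechanical Systems}

\paragraph{Holonomic constraints.}
An analytic constraint $\psi(u)=0$ and its reaction force form the device $h(u,\lambda)=(\lambda\nabla\psi(u),\psi(u))$, whose inputs are $u$ and $\lambda$. If $\psi$ is not affine, some $\partial_j\psi$ is nonconstant, and $H$ has the restriction
\[
 \begin{pmatrix}\partial_j\psi&\lambda\,\partial_j^2\psi\\0&\partial_j\psi\end{pmatrix}.
\]
Negating one row shows that the device is not cancellation-free. So every nonaffine holonomic constraint is inadmissible.

\paragraph{Springs.}
Oki and Song~\cite[Appendix~A]{okisong} treat interacting mass points on a line. In $\R^d$, the entries of the stiffness matrix of a central force can be algebraically dependent, and the outcome depends on $d$.

\begin{theorem}\label{thm:spring}
The isotropic cubic spring $h(u;\kappa)=(\kappa_1+\kappa_2\|u\|^2)u$, with $u\in\R^d$ and $\kappa\in\R^2$, is admissible if and only if $d\le3$.
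\end{theorem}

\begin{proof}
The set $\cH$ consists of all matrices $\beta I+\gamma uu^\top$, and $\hat\cH$ is the space of symmetric matrices. This space is spanned by rank-one matrices, so the device is cancellation-free. If $d\ge4$, the minor with rows $1,2$ and columns $3,4$ vanishes on $\cH$ but not on $\hat\cH$. By~\eqref{eq:reduce}, the device is not faithful.

Let $d\le3$, and let $W$ have rank $d$. Put $N_\beta=W_1+\beta W_2$. The columns of $N_0$ and $N_1$ together span $\R^d$. So $N=N_\beta$ has rank at least $\lceil d/2\rceil\ge d-1$ for some $\beta\in\{0,1\}$. If $N$ is nonsingular, then $d_{\beta I}(W)\ne0$. Otherwise its adjugate is $xy^\top$ with $x,y\ne0$ and $y^\top N=0$. We have $y^\top W_2\ne0$, since otherwise $y^\top W=0$. Hence
\[
 d_{\beta I+uu^\top}(W)=\det(N+W_2uu^\top)=(u^\top x)(y^\top W_2u)
\]
is nonzero for some $u$. Proposition~\ref{prop:tests}(3) applies.
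\end{proof}

For $d=3$, the set $\cH$ has dimension four and $\hat\cH$ has dimension six. Thus the linear symbolic approximation discards algebraic relations, and yet it gives the right degree in every network.

\section{Conclusion}\label{sec:conclusion}

For real-analytic devices with independent offsets and parameters, we have characterized the libraries whose regular networks can all be regularized by constant-coefficient unimodular transformations. The property is decided by networks with at most two instances of one device. When it holds, combinatorial relaxation on the affine hulls of the device Jacobians finds the transformation in polynomially many arithmetic operations.

The necessity proof uses arbitrary linear time-invariant interconnections. Restricted interconnections, such as passive ones, may tolerate more devices, and we leave their classification open. The same is true of libraries in which different instances share parameters.

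\appendix
\section{An Admissible Device with No 1CM Model}

We show that admissible devices are not merely 1CM-matrices in disguise. Let $L$ parametrize the four-dimensional space $\mathcal{B}$ of $3\times3$ matrices $B$ with zero diagonal and
\[
 B_{12}+B_{23}+B_{31}=-7B_{13},\qquad B_{21}+B_{32}=6B_{13}.
\]
A \emph{zero pair} of $L$ is a pair $(x,y)$ of nonzero vectors, each up to scaling, with $y^\top Lx=0$.

\begin{proposition}
The device $h(u;\kappa)=L(\kappa)u$ is admissible, but no matrix of linear forms with rank-one coefficients has the same zero pairs as $L$.
\end{proposition}

\begin{proof}
Over $\mathbb{C}$, the zero pairs correspond to the rank-one matrices $yx^\top$ in
\[
 \mathcal{B}^\perp=\left\{\begin{pmatrix}*&\xi&7\xi-6\eta\\\eta&*&\xi\\\xi&\eta&*\end{pmatrix}\right\}.
\]
Rank one forces $\xi^3=\eta^2(7\xi-6\eta)$. If $\xi=\eta=0$, we get the three pairs $(e_i,e_i)$ of unit vectors. Otherwise $\tau=\xi/\eta\in\{1,2,-3\}$, and the off-diagonal entries determine $x=(\tau,1,\tau^2)$ and $y=(\tau^2,1,\tau)$. So there are exactly six zero pairs, and they are real. The Segre variety $\mathbb{P}^2\times\mathbb{P}^2\subset\mathbb{P}^8$ has degree six. By B\'ezout's theorem, $\mathbb{P}(\mathcal{B}^\perp)$ meets it transversally at each of these points.

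Suppose that $(y_i^\top Lx_j)_{ij}$ is upper-triangular with zero trace and no zero diagonal entry. Its size is at least two. The $x_j$ are linearly independent, and so are the $y_i$. If the size were three, $x_1$ would lie in infinitely many zero pairs. So the size is two, and $(x_1,y_2)$ is a zero pair. The rank-two matrix $y_1x_1^\top+y_2x_2^\top$ lies in $\mathcal{B}^\perp$ and is tangent to the Segre variety at $y_2x_1^\top$. This contradicts transversality. Thus the device is cancellation-free, and it is faithful by Proposition~\ref{prop:tests}(2).

Any three of the six vectors $x$ are linearly independent, and the same holds for the vectors $y$. A rank-one bilinear form therefore vanishes on at most four of the six pairs. This proves the last assertion.
\end{proof}

\end{document}
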